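# A short proof of the uniform limit laws of the logarithm for additive regression estimators under right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Debbarh and Viallon [8] studied the exact almost sure rate of uniform convergence of marginal integration estimators of an additive regression function with a right censored response. We give a short proof of their two limit laws. The upper bound comes from one concentration inequality, applied on cells as wide as the bandwidth, with no oscillation bound and no finite approximation of the class of functions. The lower bound and the effect of the Kaplan-Meier weights are computed directly, which also removes two assumptions on the censoring. The statements in [8] need two corrections to the constants, and a bias condition that is implicit in their proof. An example shows that none of these three changes can be avoided.

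## Contents

1. Introduction
2. Hypotheses-Notations
3. Main results
4. Application
5. Proofs

Appendix

References

## 1. Introduction

Let $Y\ge 0$ be a lifetime, $C\ge 0$ a censoring time and $\mathbf X=(X_1,\dots,X_d)$, $d\ge 2$, a vector of covariates. Given a measurable function $\psi$, the object to be estimated is

$$m_\psi(\mathbf x)=\mathbb E\big(\psi(Y)\mid \mathbf X=\mathbf x\big).\tag{1.1}$$

The data are independent copies $\xi_1,\dots,\xi_n$ of $\xi=(Z,\delta,\mathbf X)$, where $Z=\min\{Y,C\}$ and $\delta=\mathbb 1_{\{Y\le C\}}$. Censoring can be compensated by dividing each uncensored response by its estimated probability of being observed [17]. The dimension can be handled by marginal integration [18, 21], which achieves univariate rates in the additive model

$$m_\psi(\mathbf x)=\mu_\psi+\sum_{\ell=1}^d m_{\psi,\ell}(x_\ell).\tag{1.2}$$

Debbarh and Viallon [8] combined these two devices and gave laws of the logarithm for the resulting estimators, extending the uncensored result of [6].

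Their proof follows Einmahl and Mason [11]. The process is bounded on a fine grid by Bernstein's inequality, and between grid points by Talagrand's inequality. The class of functions $\psi$ is then approximated by a finite class, with a second use of Talagrand's inequality. The lower bound is referred to [11]. Finally, the estimated weights are removed by means of a uniform rate for the density estimator and three theorems on the Kaplan-Meier estimator [4, 12, 16]. The related laws in [19, 25] also rest on the scheme of [11], while Mason's functional law [20] uses Gaussian approximation and functional large deviations in addition. The recent elementary inequality of Portier [23] gives the right order for kernel density estimators, but not the exact constant.

We show that the discretization is unnecessary. Let $h$ be the bandwidth. On a cell of length $h$, the supremum of the centered kernel sum over all locations, all $\psi$ and all smaller bandwidths has expectation $O(\sqrt{nh})$. This is negligible on the scale $\sqrt{nh|\log h|}$ of the limit law. Bousquet's form [3] of Talagrand's inequality has the exact Gaussian constant, so a union bound over the $O(1/h)$ cells gives the sharp upper bound at once. We also prove the lower bound and the approximation steps directly. No limit theorem for kernel or Kaplan-Meier estimators is quoted, and the textbook inequalities we use are stated in the Appendix.

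## 2. Hypotheses-Notations

We keep the labels of [8]. Let $F$, $G$ and $H$ be the right continuous survival functions of $Y$, $C$ and $Z$, and set $T_L=\sup\{t:L(t)>0\}$ for $L=F,G,H$. Let $f$ and $f_\ell$ be the densities of $\mathbf X$ and $X_\ell$. Fix a product $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_d$ of compact intervals with non empty interior, and write $\mathcal E^\alpha$ for the closed $\alpha$-neighborhood of a set $\mathcal E$. The function $\psi$ ranges over a class $\mathcal F$.

- $(C.1)$ $C$ and $Y$ are independent, and $\mathbb P(Y\le C\mid \mathbf X,Y)=\mathbb P(Y\le C\mid Y)$.
- $(C.2)$ $G$ is continuous.
- $(C.3)$ For some $s\ge1$, the functions $m_\psi$ have continuous partial derivatives of order $s$, bounded uniformly in $\mathbf x$ and $\psi$.
- $(C.4)$ $f$ and $f_\ell$ are continuous, and positive on $\mathcal C^\alpha$ and $\mathcal C_\ell^\alpha$ respectively, for some $\alpha>0$.
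- $(C.5)$ $f$ has $s'>sd$ continuous derivatives on $\mathcal C^\alpha$.
- $(C.6)$ $\mathcal F$ is a uniformly bounded VC subgraph class. It is pointwise measurable: each of its members is the pointwise limit of a sequence taken from a fixed countable subclass $\mathcal F_0$.

The bandwidths $h_n$ and $h_{\ell,n}$, $1\le \ell\le d$, obey the following conditions.

- $(H.1)$ $h_n\downarrow0$, $h_{\ell,n}\downarrow 0$, $nh_n^d\uparrow\infty$ and $nh_{\ell,n}\uparrow\infty$.
- $(H.2)$ $nh_n^d/\log n\to\infty$ and $nh_{\ell,n}/\log n\to\infty$.
- $(H.3)$ $nh_{\ell,n}\prod_j h_{j,n}^{2s_j}/|\log h_{\ell,n}|\to0$ for all integers $s_j\ge 0$ with sum $s$.
- $(H.4)$ $h_{\ell,n}\log n/(h_n^d|\log h_{\ell,n}|)\to0$.

Assumption $(\mathbf A)$ means that one of the next two conditions holds.

- $(\mathbf A)(i)$ For some $\omega<T_H$, every $\psi\in\mathcal F$ vanishes on $(\omega,\infty)$.
- $(\mathbf A)(ii)$ $T_F<T_G$. In this case we set $\omega=T_F$.

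In both cases $\omega\le T_H$ and $G(\omega)>0$, and almost surely $\psi(Y)\mathbb 1_{\{Y>\omega\}}=0$ for all $\psi\in\mathcal F$.

The kernels $K$ on $\mathbb R^d$ and $K_1,\dots,K_d$ on $\mathbb R$ are bounded, compactly supported and have integral one. Each $K_\ell$ is continuous and of bounded variation. A kernel has order $\gamma$ if its moments of degrees $1,\dots,\gamma-1$ vanish. Let $q_\ell$ be a probability density supported in $\mathcal C_\ell$. Put $q(\mathbf x)=\prod_jq_j(x_j)$ and $q_{-\ell}(\mathbf x_{-\ell})=\prod_{j\ne\ell}q_j(x_j)$, where $\mathbf x_{-\ell}=(x_j)_{j\neq \ell}$.

- $(K.1)$ $\prod_\ell K_\ell$ has order $s$.
- $(K.2)$ $K$ has order $s'$.
- $(Q.1)$ Each $q_{-\ell}$ is bounded and $s$ times differentiable on $\mathbb R^{d-1}$, with bounded derivatives of order $s$.

Let $R(t)=\#\{i\le n:Z_i\ge t\}$ be the number at risk. The Kaplan-Meier estimator of $G$ and the kernel estimator of $f$ are

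$$G_n^\star(t)=\prod_{i:\,Z_i\le t,\ \delta_i=0}\Big(1-\frac1{R(Z_i)}\Big),\qquad \hat f_n(\mathbf x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{\mathbf x-\mathbf X_i}{h_n}\Big).$$

With the convention $0/0=0$, the estimators of [8] are

$$\widetilde m^\star_{\psi,n}(\mathbf x)=\frac1n\sum_{i=1}^n\frac{\delta_i\psi(Z_i)}{G_n^\star(Z_i)\hat f_n(\mathbf X_i)}\prod_{\ell=1}^d\frac1{h_{\ell,n}}K_\ell\Big(\frac{x_\ell-X_{i,\ell}}{h_{\ell,n}}\Big),$$

$$\widehat\eta^\star_{\psi,\ell}(x_\ell)=\int\widetilde m^\star_{\psi,n}\,q_{-\ell}\,d\mathbf x_{-\ell}-\int\widetilde m^\star_{\psi,n}\,q\,d\mathbf x,\tag{2.1}$$

$$\widehat m^\star_{\psi,add}(\mathbf x)=\sum_{\ell=1}^d\widehat\eta^\star_{\psi,\ell}(x_\ell)+\int\widetilde m^\star_{\psi,n}\,q.$$

The component $\eta_{\psi,\ell}$ is defined by (2.1) with $m_\psi$ in place of $\widetilde m^\star_{\psi,n}$. Under (1.2), $m_\psi(\mathbf x)=\sum_\ell\eta_{\psi,\ell}(x_\ell)+\int m_\psi q$.

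To describe the limits, set $\mathcal D=\mathcal C^{\alpha/2}$ and

$$H_\psi(\mathbf x)=\mathbb E\Big(\frac{\psi^2(Y)}{G(Y)}\,\Big|\,\mathbf X=\mathbf x\Big),\qquad v_{\psi,\ell}(x_\ell)=\int\frac{H_\psi(\mathbf x)}{f(\mathbf x)}\,q_{-\ell}^2(\mathbf x_{-\ell})\,\mathbb 1_{\mathcal D}(\mathbf x)\,d\mathbf x_{-\ell}.\tag{2.2}$$

The indicator has no effect for $x_\ell\in\mathcal C_\ell$. It makes the functions $v_{\psi,\ell}$ uniformly bounded and compactly supported. The limiting constants are given by

$$\sigma_{\psi,\ell}^2=\operatorname*{ess\,sup}_{\mathcal C_\ell}v_{\psi,\ell}\int K_\ell^2,\qquad \sigma_\ell=\sup_{\psi\in\mathcal F}\sigma_{\psi,\ell},\qquad \sigma=\sup_{\psi\in\mathcal F}\sum_{\ell=1}^d\sigma_{\psi,\ell}.\tag{2.3}$$

Finally, the rate of convergence and the bias of $\hat f_n$ are denoted by

$$r_{\ell,n}=\sqrt{\frac{2|\log h_{\ell,n}|}{nh_{\ell,n}}},\qquad \beta_n=\sup_{\mathbf x\in\mathcal D}|\mathbb E\hat f_n(\mathbf x)-f(\mathbf x)|.$$

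By $(C.5)$, $(K.2)$ and Taylor's formula, $\beta_n=O(h_n^{s'})$.

**Remark 2.1.** *The uniformity in $\psi$ in $(C.3)$ is used in [8, (5.26)] without being written among the hypotheses. Some uniformity is indispensable: for fixed $n$ the estimators are equicontinuous over $\mathcal F$, so they cannot be uniformly consistent if the $\eta_{\psi,\ell}$ approach a step function. We use an essential supremum in (2.3) because $H_\psi$ is only defined almost everywhere. It is the ordinary supremum when $v_{\psi,\ell}$ is continuous on $\mathcal C_\ell$, as it is taken to be in [8].*

## 3. Main results

The first theorem concerns the components and the second the whole regression function. Both hold for either choice of sign.

**Theorem 3.1.** *Assume $(\mathbf A)$, $(C.1\text{–}6)$, $(H.1\text{–}4)$, $(K.1\text{–}2)$ and $(Q.1)$. For $\ell=1,\dots,d$, almost surely,*

$$\sqrt{\frac{nh_{\ell,n}}{2|\log h_{\ell,n}|}}\ \sup_{\psi\in\mathcal F}\sup_{x_\ell\in\mathcal C_\ell}\pm\{\widehat\eta^\star_{\psi,\ell}(x_\ell)-\eta_{\psi,\ell}(x_\ell)\}=\sigma_\ell+o(1)+O\Big(\frac{\beta_n}{r_{\ell,n}}\Big).\tag{3.1}$$

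*In particular, the left hand side converges almost surely to $\sigma_\ell$ whenever*

$$\beta_n=o(r_{\ell,n}).\tag{B}$$

**Theorem 3.2.** *Assume in addition that (1.2) holds for all $\psi\in\mathcal F$ and that $h_{1,n}=\dots=h_{d,n}$. Almost surely,*

$$\sqrt{\frac{nh_{1,n}}{2|\log h_{1,n}|}}\ \sup_{\psi\in\mathcal F}\sup_{\mathbf x\in\mathcal C}\pm\{\widehat m^\star_{\psi,add}(\mathbf x)-m_\psi(\mathbf x)\}=\sigma+o(1)+O\Big(\frac{\beta_n}{r_{1,n}}\Big).\tag{3.2}$$

*In particular, the left hand side converges almost surely to $\sigma$ under* (B).

These are Theorems 3.1 and 3.2 of [8], with three corrections. Section 4 shows that the statements are false without them.

1. The weight in (2.2) is $q_{-\ell}^2$, where [8, (2.9)] has $q_{-\ell}$. The square does appear in [8, (5.15)] and in the companion paper [7, (3.2)].
2. The constant in (3.2) is $\sup_\psi\sum_\ell\sigma_{\psi,\ell}$, where [8] has $\sum_\ell\sup_\psi\sigma_{\psi,\ell}$. The two agree for a single function and, by monotonicity, for the indicators $\mathbb 1_{(-\infty,t]}$. These are the two classes singled out in [8].
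3. Condition (B) is not listed in [8], but it is implicit in the proof of Lemma 5.9 there. That proof uses the almost sure rate $\sup_{\mathcal C^\alpha}|\hat f_n-f|=O(\sqrt{\log n/(nh_n^d)})$. Since $\operatorname{Var}\hat f_n=O(1/(nh_n^d))$ on $\mathcal D$, Chebyshev's inequality at a point of maximal bias shows that this rate forces $\beta_n=O(\sqrt{\log n/(nh_n^d)})$. Then (B) follows from $(H.4)$. So (B) holds whenever the rate used in [8] does.

The proof has two parts. We first obtain the limit law for a univariate kernel sum whose weights do not depend on $n$. We then compare the estimator with that sum, term by term.

Several ideas are borrowed. Applying a concentration inequality and an expectation bound to slices of a class is a standard method; see Giné and Koltchinskii [15]. The lower bound uses Poissonization over disjoint windows, as in [9, 11], together with Cramér's change of measure. The martingale treatment of the Kaplan-Meier estimator up to the end of the support goes back to Gill [13]. Bounds for that estimator in terms of the number at risk appear in [5, 14].

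### *3.1. Extensions*

Our assumption $(\mathbf A)(ii)$ is weaker than that of [8]. There it is also required that, for some $0<p\le1/2$,

$$-\int_0^{T_H}F^{-p/(1-p)}\,dG<\infty\qquad\text{and}\qquad n^{2p-1}h_{\ell,n}^{-1}|\log h_{\ell,n}|\to\infty.$$

Thus the ordinary regression function, obtained by truncating $\psi(y)=y$ outside $[0,T_F]$, needs no tail condition beyond $T_F<T_G$. We also do without condition $(H.5)$ of [8], and without the joint density of $(\mathbf X,Y)$ used in Lemma 5.6 there.

## 4. Application

As in [8, 10], the limit laws yield bands of asymptotic level 100%. Assume (B) and $\sigma_\ell>0$, and let $0<\varepsilon<1$. Almost surely, for large $n$, the bands $\widehat\eta^\star_{\psi,\ell}\pm(1+\varepsilon)\sigma_\ell r_{\ell,n}$ contain $\eta_{\psi,\ell}$ on $\mathcal C_\ell$ for all $\psi\in\mathcal F$. This fails with $1-\varepsilon$ in place of $1+\varepsilon$. The corrections above therefore affect the width of the bands.

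### Illustration: why the corrections are needed

Take $d=2$, $s=1$, $s'=4$, $\mathcal C=[0,1]^2$, $h_{1,n}=h_{2,n}=n^{-1/2}$ and $h_n=n^{-1/20}$. Let $K_1=K_2$, let $q_1=q_2$ be smooth on $\mathbb R$, and let $K$ have order 4 with $\int u_1^4K(\mathbf u)\,d\mathbf u\ne0$. Let $C$ be standard exponential and independent of $(\mathbf X,Y)$. Let $Y\in\{1,2,3\}$, with

$$\mathbb P(Y=j\mid\mathbf X=\mathbf x)=p(x_j)\quad(j=1,2),\qquad p(x)=\frac1{2(1+e^{-x})}.$$

Choose $\mathcal F=\{\psi_1,\psi_2\}$ with $\psi_j=e^{-j/2}\mathbb 1_{\{j\}}$, so that $H_{\psi_j}(\mathbf x)=p(x_j)$. If $f$ is smooth, compactly supported and positive on $\mathcal C^\alpha$, then all the hypotheses listed in [8] hold, with $\omega=2$.

*The constants.* Let $f$ equal a constant $f_0$ on $\mathcal C^\alpha$. Then $\beta_n=0$ for large $n$. With $c_0=f_0^{-1}\int K_1^2$ and $\ell\ne j$,

$$\sigma^2_{\psi_j,j}=c_0\,p(1)\int q_1^2\ >\ c_0\int p\,q_1^2=\sigma^2_{\psi_j,\ell}.$$

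Hence $\sigma<\sigma_1+\sigma_2$. Moreover, omitting the square in (2.2) would give $\sigma_1^2=c_0\,p(1)$, which is too small since $\int q_1^2>1$.

*The bias.* Now let $f$ be proportional to $e^{x_1}$ on $\mathcal C^\alpha$. For large $n$ we have $\mathbb E\hat f_n=a_nf$ on $\mathcal D$, where

$$a_n=\int K(\mathbf u)e^{-h_nu_1}\,d\mathbf u,\qquad |a_n-1|\asymp h_n^4=n^{-1/5}.$$

The proof below uses $\hat f_n$ only through (5.9), which holds for $\hat f_n/a_n$ with $0$ in place of $\beta_n$. The estimator built on $\hat f_n/a_n$ is $a_n\widehat\eta^\star_{\psi_1,1}$. Therefore, uniformly on $[0,1]$,

$$\widehat\eta^\star_{\psi_1,1}-\eta_{\psi_1,1}=(a_n^{-1}-1)\,\eta_{\psi_1,1}+O(r_{1,n})\quad\text{a.s.}$$

The function $\eta_{\psi_1,1}$ takes both signs, and $r_{1,n}=n^{-1/4}\sqrt{\log n}$. So the left hand side of (3.1) tends to infinity.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

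By symmetry we take $\ell=1$. Write $h=h_{1,n}$, $r_n=r_{1,n}$ and $b_n=nhr_n=\sqrt{2nh|\log h|}$. Let $P$ be the law of $\xi$, and put

$$S_n(g)=\sum_{i=1}^n\{g(\xi_i)-Pg\}.$$

Choose $\rho$ such that every $K_j$ vanishes outside $[-\rho,\rho]$. The letter $c$ denotes positive constants whose value may change.

Taking $s_j=s$ in $(H.3)$ gives $h_{j,n}^s=o(r_n)$. For $j=1$ this implies $nh^{2s+2}\to0$. Together with $(H.2)$, we obtain, for large $n$,

$$n^{-1}\le h\le n^{-1/(2s+2)},\qquad |\log h|\asymp\log n=o(nh),\qquad \max_jh_{j,n}^s=o(r_n).\tag{5.1}$$

#### 5.1.1. *The kernel sum with known $f$ and $G$*

For $\psi\in\mathcal F$, $x\in\mathcal C_1$ and $t>0$, define

$$w_\psi(\xi)=\frac{\delta\psi(Z)\,q_{-1}(\mathbf X_{-1})}{G(Z)f(\mathbf X)}\,\mathbb 1_{\{Z\le\omega,\ \mathbf X\in\mathcal D\}},\qquad g_{\psi,x,t}(\xi)=w_\psi(\xi)\,K_1\Big(\frac{x-X_1}t\Big).$$

These functions are uniformly bounded. By Fact A.1 they form polynomial classes, in the sense defined in the Appendix. Since $\mathbb E(\delta\mid\mathbf X,Y)=G(Y)$ by $(C.1\text{–}2)$,

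$$Pg_{\psi,x,t}^2=t\int K_1^2(y)\,v_{\psi,1}(x-ty)\,dy.\tag{5.2}$$

By dominated convergence and the continuity of $K_1$, the suprema of $S_n$ below do not change when $x$ and $t$ are restricted to rational values, or $\mathcal F$ to $\mathcal F_0$.

**Lemma 5.1.** *For every polynomial class $\mathcal G$ there is a constant $c$ with the following property. Let $\mathcal G'\subset\mathcal G$ be countable, and suppose that its members vanish outside a measurable set $E$ and satisfy $Pg^2\le v$. Then, for $N\ge1$ and $y>0$,*

$$\mathbb P\Big\{\max_{n\le N}\sup_{g\in\mathcal G'}|S_n(g)|>\sqrt{2Nvy}+c\big(\sqrt{NP(E)}+y\big)\Big\}\le e^{-y}.\tag{5.3}$$

PROOF. If $M$ bounds $\mathcal G$, then $M\mathbb 1_E$ is an envelope of $\mathcal G'$. For every probability measure $Q$ with $Q(E)>0$,

$$\mathcal N\big(\varepsilon M\sqrt{Q(E)},\mathcal G',L_2(Q)\big)\le\mathcal N\big(\varepsilon M,\mathcal G,L_2(Q(\cdot\mid E))\big).$$

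Hence Inequality A.2 gives $\mu:=\mathbb E\sup_{\mathcal G'}|S_N(g)|\le c\sqrt{NP(E)}$. Now apply Inequality A.3 with $U=2M$, and note that

$$\sqrt{2(Nv+2U\mu)y}\le\sqrt{2Nvy}+\mu+Uy.\qquad\square$$

**Upper bound part**

**Lemma 5.2.** *Let $\mathcal F'\subset\mathcal F$ be countable and put $\bar\sigma=\sup_{\psi\in\mathcal F'}\sigma_{\psi,1}$. Almost surely,*

$$\limsup_{n\to\infty}\ b_n^{-1}\sup_{\psi\in\mathcal F'}\sup_{x\in\mathcal C_1}|S_n(g_{\psi,x,h})|\le\bar\sigma.$$

PROOF. Fix $\theta>1$ and, for large $k$, consider the block of integers $\theta^k\le n<\theta^{k+1}$. Let $N$ be its last element and $a$ the bandwidth at its first element. Put $L=|\log a|$ and $b=\sqrt{2NaL}$. By $(H.1)$, we have $h\le a$ and $b_n\ge b/\sqrt\theta$ throughout the block. By (5.1), $L\ge ck$ and $\sqrt{Na}+L=o(b)$.

Cut $\mathcal C_1$ into $O(1/a)$ intervals $J$ with lengths between $a/2$ and $a$. For each $J$, apply (5.3) to the class

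$$\{g_{\psi,x,t}:\ \psi\in\mathcal F',\ x\in J,\ 0<t\le a\},$$

with $E=\{\mathbf X\in\mathcal D,\ X_1\in J^{\rho a}\}$. Here $P(E)=O(a)$.

- If $J^{\rho a}\subset\mathcal C_1$, then (5.2) allows $v=a\bar\sigma^2$. With $y=\theta L$, the threshold in (5.3) is $(\sqrt\theta\,\bar\sigma+o(1))\,b$.
- For the $O(1)$ remaining intervals, take $v=O(a)$ and $y=\sqrt L$. The threshold is then $o(b)$.

The probability that some threshold is exceeded is $O(e^{-(\theta-1)L}+e^{-\sqrt L})$, which is summable in $k$. By the Borel-Cantelli lemma, the upper limit is at most $\theta\bar\sigma$. Let $\theta\downarrow1$. $\square$

**Lower bound part**

**Lemma 5.3.** *For each $\psi\in\mathcal F$, almost surely,*

$$\liminf_{n\to\infty}\ b_n^{-1}\sup_{x\in\mathcal C_1}\pm S_n(g_{\psi,x,h})\ge\sigma_{\psi,1}.$$

PROOF. If $\sigma_{\psi,1}=0$, this follows from Lemma 5.2. Otherwise fix $0<\tau<\sigma_{\psi,1}$ and $0<\gamma<1$.

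By (5.2) and the continuity of translations in $L_1$, the function $x\mapsto h^{-1}Pg^2_{\psi,x,h}$ converges in $L_1(\mathcal C_1)$ to $v_{\psi,1}\int K_1^2$. For large $n$ it therefore exceeds $\tau^2$ on a subset of $\mathcal C_1$ of measure at least $c$. A maximal family of points $x_j$ of this subset with mutual distances greater than $2\rho h$ has at least $c/h$ elements. The functions $g_j=\pm g_{\psi,x_j,h}$ have disjoint supports, and $\varsigma_j^2:=nPg_j^2\ge\tau^2nh$.

Let $\nu$ be a Poisson variable with mean $n$, independent of the sequence $(\xi_i)$. Since the supports are disjoint, the variables

$$\zeta_j=\varsigma_j^{-1}\Big\{\sum_{i\le\nu}g_j(\xi_i)-nPg_j\Big\}$$

are independent. Their cumulant generating functions are

$$\kappa_j(y)=nP\big(e^{yg_j/\varsigma_j}-1-yg_j/\varsigma_j\big).$$

Put $z=\gamma\sqrt{2|\log h|}$. By (5.1), $z/\varsigma_j\to0$, so that $\kappa_j''=1+o(1)$ on $[0,z]$, uniformly in $j$. It follows that $\kappa_j'(z)\sim z$ and $\kappa_j(z)\sim z^2/2$.

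Under the probability measure with density $e^{z\zeta_j-\kappa_j(z)}$, the variable $\zeta_j$ has mean $\kappa_j'(z)$ and variance $1+o(1)$. By Chebyshev's inequality, this measure gives mass at least $1/2$ to the event $\{|\zeta_j-\kappa_j'(z)|\le2\}$. On that event $\zeta_j>\gamma z$, and the density equals $e^{(1+o(1))z^2/2}$. Thus, for large $n$ and all $j$,

$$\mathbb P(\zeta_j>\gamma z)\ge\tfrac12h^{\gamma^2+o(1)}\ge h^\gamma.$$

We have $\gamma z\varsigma_j\ge\gamma^2\tau b_n$, and Stirling's formula gives $\mathbb P(\nu=n)\ge1/(e\sqrt n)$. Conditioning on $\nu=n$, we get

$$\mathbb P\Big\{\max_jS_n(g_j)\le\gamma^2\tau b_n\Big\}\le e\sqrt n\,\prod_j\mathbb P(\zeta_j\le\gamma z)\le e\sqrt n\,\exp(-c\,h^{\gamma-1}).$$

This is summable in $n$ by (5.1). Apply the Borel-Cantelli lemma, then let $\gamma\uparrow1$ and $\tau\uparrow\sigma_{\psi,1}$. $\square$

Use Lemma 5.2 with $\mathcal F'=\mathcal F_0$, and Lemma 5.3 along a sequence of functions with $\sigma_{\psi,1}\to\sigma_1$. This gives

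$$b_n^{-1}\sup_{\psi\in\mathcal F}\sup_{x\in\mathcal C_1}\pm S_n(g_{\psi,x,h})\longrightarrow\sigma_1\quad\text{a.s.}\tag{5.4}$$

#### 5.1.2. *Two approximation lemmas*

A kernel window contains only $O(nh)$ observations. It is therefore enough to bound the total error of the Kaplan-Meier weights over sets of that size. This is why no uniform rate for $G_n^\star$ is needed.

**Lemma 5.4.** *Let $k_n$ be integers with $k_n/\log n\to\infty$ and $k_n/n\to0$. Almost surely,*

$$\max_I\sum_{i\in I}\Big|\frac1{G_n^\star(Z_i)}-\frac1{G(Z_i)}\Big|=o\big(\sqrt{k_n\log n}\big),\tag{5.5}$$

*where $I$ ranges over the subsets of $\{i\le n:\delta_i=1,\ Z_i\le\omega\}$ with at most $k_n$ elements.*

PROOF. Fix $B\ge2$, and put $j_0=\lceil B^2\log n\rceil$ and $\Lambda=-\log G$. For an integer $j\in[j_0,k_n]$, let $\lambda=\pm B\sqrt{j\log n}$, so that $1\le|\lambda|\le j$. Define the predictable process $\varphi=\lambda\log(1-1/R)$ where $R\ge j$, and $\varphi=0$ elsewhere. Where $R\ge j$, we have $|\varphi|\le2|\lambda|/R\le2$ and $|\varphi+\lambda/R|\le|\lambda|/R^2$. Hence, there,

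$$(e^\varphi-1)R\le(\varphi+2\varphi^2)R\le-\lambda+9\lambda^2/R.$$

Apply Inequality A.4 with $y=3\log n$ to the at most $2n$ choices of $\lambda$. By the Borel-Cantelli lemma, almost surely for large $n$, for all these choices and all $t\le\omega$ with $R(t)\ge j$,

$$\lambda\log\frac{G_n^\star(t)}{G(t)}\le3\log n+9\lambda^2\int_0^t\frac{d\Lambda}R\le\Big(3+9B^2\int_0^\omega\min\Big\{1,\frac{k_n}R\Big\}\,d\Lambda\Big)\log n.$$

The last integral tends to zero almost surely, by dominated convergence. Indeed, $R(u)/n\to\mathbb P(Z\ge u)>0$ for all $u<\omega$, and $d\Lambda$ is finite and has no atoms on $[0,\omega]$. Choosing $j=\min\{R(t),k_n\}$, we conclude that, for large $n$,

$$\Big|\log\frac{G_n^\star(t)}{G(t)}\Big|\le\frac4B\sqrt{\frac{\log n}{\min\{R(t),k_n\}}}\le1\qquad\text{if } t\le\omega\text{ and }R(t)\ge j_0.\tag{5.6}$$

List the $Z_i$, $i\in I$, in nonincreasing order. The $j$-th of them has $\min\{R(Z_i),k_n\}\ge j$. Since $|e^y-1|\le2|y|$ for $|y|\le1$, the indices with $R(Z_i)\ge j_0$ contribute to the sum in (5.5) at most

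$$\frac{8\sqrt{\log n}}{B\,G(\omega)}\sum_{j\le k_n}j^{-1/2}\le\frac{16\sqrt{k_n\log n}}{B\,G(\omega)}.$$

The other indices have $Z_i>t_0$, where $t_0$ is the $j_0$-th largest of $Z_1,\dots,Z_n$. There are fewer than $j_0$ of them, and none unless $t_0<\omega$. In that case, consider

$$W(t)=\#\{i\le n:Z_i>t\}/G_n^\star(t).$$

By $(C.2)$, a censored observation is almost surely tied with no other observation. So $W$ does not increase at censored observations, and it drops by $1/G_n^\star(Z_i)$ for each uncensored one. Using (5.6) at $t_0$, we get

$$\sum_{i:\,Z_i>t_0}\frac{\delta_i}{G_n^\star(Z_i)}\le W(t_0)\le\frac{e\,j_0}{G(\omega)}.$$

These indices thus contribute at most $(e+1)j_0/G(\omega)=o(\sqrt{k_n\log n})$. Let $B\to\infty$. $\square$

For $x\in\mathcal C_1$, set

$$\Delta_{\psi,n}(x)=\int(\widetilde m^\star_{\psi,n}-m_\psi)(x,\mathbf x_{-1})\,q_{-1}(\mathbf x_{-1})\,d\mathbf x_{-1}.$$

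**Lemma 5.5.** *Almost surely, uniformly in $\psi\in\mathcal F$ and $x\in\mathcal C_1$,*

$$\Delta_{\psi,n}(x)=\frac{S_n(g_{\psi,x,h})}{nh}+o(r_n)+O(\beta_n),\tag{5.7}$$

$$\int\Delta_{\psi,n}\,q_1=o(r_n)+O(\beta_n).\tag{5.8}$$

PROOF. Let $I_x$ be the set of $i\le n$ such that $\delta_i=1$, $Z_i\le\omega$, $\mathbf X_i\in\mathcal D$ and $|X_{i,1}-x|\le\rho h$. For large $n$, every window $[x-\rho h,x+\rho h]$ lies in one of at most $n$ fixed intervals of length $O(h)$. Since $\log n=o(nh)$, Bernstein's inequality and the Borel-Cantelli lemma give a constant $c$ such that, almost surely for large $n$,

$$\max_x\#I_x\le k_n:=\lceil cnh\rceil.$$

The density estimator is needed only at the data points. Given $\mathbf X_i=\mathbf u\in\mathcal D$, the variable $nh_n^d\hat f_n(\mathbf X_i)-K(\mathbf 0)$ is a sum of $n-1$ independent bounded terms. Each has mean $h_n^d\{f(\mathbf u)+O(\beta_n)\}$ and variance $O(h_n^d)$. By Bernstein's inequality and $(H.2)$, the sum deviates from its mean by more than $c\sqrt{nh_n^d\log n}$ with probability at most $n^{-3}$. Summing over $i$ and $n$, and using $(H.4)$, we obtain

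$$\max_{i\le n:\ \mathbf X_i\in\mathcal D}|\hat f_n(\mathbf X_i)-f(\mathbf X_i)|=o(r_n)+O(\beta_n)\quad\text{a.s.}\tag{5.9}$$

Next, put $q_{j,n}(u)=\int K_j(y)\,q_j(u+h_{j,n}y)\,dy$. Each $K_j$ has order $s$ by $(K.1)$. Each $q_j$ has a bounded $s$-th derivative by $(Q.1)$, because $d\ge2$. Taylor's formula and (5.1) give

$$\sup_u|q_{j,n}(u)-q_j(u)|=O(h_{j,n}^s)=o(r_n).\tag{5.10}$$

As $q_{j,n}$ vanishes outside $\mathcal C_j^{\rho h_{j,n}}$, we have, for large $n$,

$$\int\widetilde m^\star_{\psi,n}(x,\mathbf x_{-1})\,q_{-1}(\mathbf x_{-1})\,d\mathbf x_{-1}=\frac1{nh}\sum_{i\in I_x}\frac{\psi(Z_i)}{G_n^\star(Z_i)}\cdot\frac{\prod_{j\ge2}q_{j,n}(X_{i,j})}{\hat f_n(\mathbf X_i)}\cdot K_1\Big(\frac{x-X_{i,1}}h\Big).$$

By (5.9) and (5.10), the middle factor equals $q_{-1}(\mathbf X_{i,-1})/f(\mathbf X_i)+o(r_n)+O(\beta_n)$. In particular it is bounded. By Lemma 5.4, replacing $G_n^\star$ with $G$ then changes the right hand side by $o(\sqrt{k_n\log n})/(nh)=o(r_n)$. Since the sum has $O(nh)$ terms, the right hand side equals

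$$\frac1{nh}\sum_{i=1}^ng_{\psi,x,h}(\xi_i)+o(r_n)+O(\beta_n).$$

Moreover, by $(C.1\text{–}3)$, $(K.1)$ and Taylor's formula, for large $n$,

$$\begin{aligned}h^{-1}Pg_{\psi,x,h}&=\iint K_1(y)\,m_\psi(x-hy,\mathbf x_{-1})\,q_{-1}(\mathbf x_{-1})\,dy\,d\mathbf x_{-1}\\&=\int m_\psi(x,\mathbf x_{-1})\,q_{-1}(\mathbf x_{-1})\,d\mathbf x_{-1}+O(h^s).\end{aligned}$$

This proves (5.7).

For (5.8), regard $q_1$ and $q_{1,n}$ as functions of $X_1$. Fubini's theorem and (5.10) give

$$\int\frac{S_n(g_{\psi,x,h})}{nh}\,q_1(x)\,dx=\frac{S_n(w_\psi q_{1,n})}n=\frac{S_n(w_\psi q_1)}n+o(r_n).$$

Apply Lemma 5.1 to the class $\{w_\psi q_1:\psi\in\mathcal F_0\}$, with $E$ the whole space, $N=n$ and $y=2\log n$. It shows that $\sup_\psi|S_n(w_\psi q_1)|/n=O(\sqrt{\log n/n})=o(r_n)$ almost surely. $\square$

By (2.1), $\widehat\eta^\star_{\psi,1}-\eta_{\psi,1}=\Delta_{\psi,n}-\int\Delta_{\psi,n}q_1$. Since $nhr_n=b_n$, Theorem 3.1 follows from Lemma 5.5 and (5.4). $\square$

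### 5.2. Proof of Theorem 3.2

Under (1.2),

$$\widehat m^\star_{\psi,add}(\mathbf x)-m_\psi(\mathbf x)=\sum_{\ell=1}^d\{\widehat\eta^\star_{\psi,\ell}(x_\ell)-\eta_{\psi,\ell}(x_\ell)\}+\int\Delta_{\psi,n}\,q_1.$$

Let $g^{(\ell)}_{\psi,x,t}$ be the analogue of $g_{\psi,x,t}$ for the $\ell$-th coordinate. By Lemma 5.5, and because $\mathcal C$ is a product, the left hand side of (3.2) equals $V_n+o(1)+O(\beta_n/r_n)$, where

$$V_n=b_n^{-1}\sup_{\psi\in\mathcal F}\ \sum_{\ell=1}^d\ \sup_{x\in\mathcal C_\ell}\pm S_n\big(g^{(\ell)}_{\psi,x,h}\big).$$

For each fixed $\psi$, Lemma 5.3 gives $\liminf V_n\ge\sum_\ell\sigma_{\psi,\ell}$ almost surely. Hence $\liminf V_n\ge\sigma$ almost surely.

For the upper bound, replace $\mathcal F$ by $\mathcal F_0$, which does not change $V_n$, and fix $\varepsilon>0$. The vectors $(\sigma_{\psi,1},\dots,\sigma_{\psi,d})$ form a bounded set. So $\mathcal F_0$ splits into finitely many classes $\mathcal F'$, on each of which every $\sigma_{\psi,\ell}$ varies by at most $\varepsilon$. Lemma 5.2, applied to each class and each coordinate, gives

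$$\limsup_{n\to\infty}V_n\le\max_{\mathcal F'}\sum_{\ell=1}^d\sup_{\psi\in\mathcal F'}\sigma_{\psi,\ell}\le\sigma+d\varepsilon\quad\text{a.s.}$$

Let $\varepsilon\downarrow0$. $\square$

## Appendix

We collect here the general results quoted above. Bernstein's inequality is used in the following form. A sum of independent variables bounded in absolute value by $U$, with total variance $V$, deviates from its mean by more than $\sqrt{2Vy}+Uy$ with probability at most $2e^{-y}$.

Let $\mathcal N(\varepsilon,\mathcal G,L_2(Q))$ be the least number of $L_2(Q)$-balls of radius $\varepsilon$ needed to cover $\mathcal G$. We call $\mathcal G$ *polynomial* if it is uniformly bounded and, for some $c$, $\mathcal N(\varepsilon,\mathcal G,L_2(Q))\le c\,\varepsilon^{-c}$ for all probability measures $Q$ and all $0<\varepsilon<1$.

FACT A.1. A uniformly bounded VC subgraph class is polynomial [24, Theorem 2.6.7]. So is $\{K_1((x-\cdot)/t):x\in\mathbb R,\ t>0\}$ when $K_1$ has bounded variation [22, Lemma 22]. It follows from the definition that the property is preserved by composition with a fixed measurable map, and by taking all products of members of two polynomial classes.

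INEQUALITY A.2 (entropy bound [24, Theorem 2.14.1]). If $\mathcal G$ is a countable class with envelope $\Phi$, then

$$\mathbb E\sup_{g\in\mathcal G}|S_N(g)|\le c\,\sqrt{N\,P\Phi^2}\ \sup_Q\int_0^1\sqrt{1+\log\mathcal N\big(\varepsilon\sqrt{Q\Phi^2},\mathcal G,L_2(Q)\big)}\,d\varepsilon.$$

Here $c$ is universal and $Q$ ranges over the discrete probability measures with $Q\Phi^2>0$.

INEQUALITY A.3 (Bousquet [3]; see also [2, Theorem 12.5]). Let $\mathcal G$ be a countable class with $|g-Pg|\le U$ and $Pg^2\le v$ for all $g\in\mathcal G$. Put $T_n=\sup_{\mathcal G}|S_n(g)|$, $\mu=\mathbb ET_N$ and $V=Nv+2U\mu$. Then

$$\log\mathbb Ee^{\lambda(T_N-\mu)}\le VU^{-2}(e^{\lambda U}-1-\lambda U),\qquad\lambda\ge0.$$

Since $(e^{\lambda T_n})_n$ is a submartingale, Doob's inequality extends the resulting Chernoff bound to the maximum over $n$. Thus, for $y>0$,

$$\mathbb P\Big\{\max_{n\le N}T_n>\mu+\sqrt{2Vy}+Uy/3\Big\}\le e^{-y}.$$

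INEQUALITY A.4 (see [1, Chapters II and III]). Suppose that $C$ and $Y$ are independent, $G$ is continuous and $G(\omega)>0$. Put $\Lambda=-\log G$. On $[0,\omega]$, the counting process $N^c(t)=\#\{i\le n:Z_i\le t,\ \delta_i=0\}$ has the continuous compensator $\int_0^tR\,d\Lambda$. For every bounded predictable $\varphi$, the exponential of

$$D(t)=\int_0^t\varphi\,dN^c-\int_0^t(e^\varphi-1)R\,d\Lambda$$

is therefore a nonnegative local martingale starting at 1. Consequently, for $y>0$,

$$\mathbb P\Big\{\sup_{t\le\omega}D(t)>y\Big\}\le e^{-y}.$$
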